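# Adversarial Training Is Repelled from the Edge of Stability: Implicit Bias, Optimization, and a Cube-Root Law for Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Standard Training* (ST) by gradient descent with step size $\eta$, the sharpness settles near $2/\eta$. Feng and Paudice (2026) observed that in *Adversarial Training* (AT) it falls far below this level, and asked for a general mechanism. We prove such a mechanism for arbitrary smooth networks with the squared loss, near interpolation, at a fixed step size and a small attack radius $c$. The attack reverses whenever the residual does, so it forces the period-two mode of gradient descent at resonance. This has three consequences. (i) On the time scale $1/c^2$, AT moves along the interpolating solutions and descends an explicit regularizer: the input sensitivity weighted by $(I-\eta K/2)^{-1}$, where $K$ is the tangent kernel. (ii) The iterates lock into two-cycles. For scalar outputs, the cycle changes its sign pattern only a bounded number of times. (iii) Near a nondegenerate point on the edge of stability, the sharpness after $t$ steps is $2/\eta-A(c^2t)^{1/3}$ to leading order, with an explicit constant $A$. Random perturbations lower it by only $O((c^2t)^{1/2})$, and ST stays at the edge.

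## 1 Introduction

Adversarial training (Goodfellow et al., 2015; Madry et al., 2018) takes each gradient step on inputs that have been perturbed to increase the loss. It is run with large constant step sizes, and in that regime the step size itself affects which solution is found. For ST this effect is the *Edge of Stability* (EoS): the sharpness, which is the top eigenvalue of the Hessian, rises to $2/\eta$ and remains there (Cohen et al., 2021). Damian et al. (2023) explained EoS by self-stabilization. Above $2/\eta$ an oscillation grows and lowers the sharpness. Below $2/\eta$ the oscillation dies out, and the reduction stops.

Feng and Paudice (2026) found that under AT the reduction does not stop. Across architectures and attacks, the sharpness first rises and then declines for a long time. Random perturbations of the inputs do not reproduce the decline. They proved a low limiting sharpness for one model with two parameters, and left open whether a general mechanism, comparable to self-stabilization, lies behind it.

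We answer this question in the regime of small attack radius. Near the edge, gradient descent multiplies the residual by almost $-1$ at each step. The adversary pushes each output further from its label, so the attack also changes sign at each step. The oscillation is therefore forced at its own frequency. It survives below the threshold, with an amplitude of order $c/(2-\eta\lambda)$ at sharpness $\lambda$, and it keeps lowering the sharpness.

### 1.1 Our Contributions

Our results allow any smooth architecture, any number of samples and outputs, and any attack norm. The step size is fixed throughout.

**Implicit Bias.** Theorem 3.1 identifies the limit of AT as $c\to0$ on the time scale $1/c^2$. The iterates move along the manifold of interpolating solutions, driven by the gradient of
$$\Phi(w,\delta)=\tfrac12\big\langle B(w)\delta,\ (I-\tfrac\eta2K(w))^{-1}B(w)\delta\big\rangle .$$
Here $B$ is the input Jacobian and $\delta$ is the normalized attack. The middle factor has a pole at sharpness $2/\eta$, which acts as a barrier.

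**Optimization.** Theorem 4.1 shows that the iterates are nearly two-periodic at all but a vanishing fraction of the steps. For scalar outputs, the sign pattern of the attack is exactly reversed at all but $O(1)$ of the $\Theta(1/c^2)$ steps. The limit is then a descent flow with finitely many switches.

**Sharpness Evolution.** Theorem 5.2 is non-asymptotic and allows a start slightly below, at, or slightly above the edge. For a simple top eigenvalue it gives
$$\frac2\eta-\lambda_t\approx\big(3\,\alpha^2\,|\nabla_M\lambda|^2\,c^2t\big)^{1/3}.$$
Here $\alpha$ measures how strongly the attack can excite the top mode, and $\nabla_M\lambda$ is the gradient of the sharpness along the interpolating solutions. The gap grows to a size that does not depend on $c$. The theorem also treats multiple top eigenvalues and random perturbations. For deep diagonal networks, Proposition 5.4 shows that AT continues to the globally flattest solution.

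### 1.2 Related Works

**Implicit Bias of AT.** Li et al. (2020) proved convergence to the robust max-margin direction for linear classifiers with small steps. Feng and Paudice (2026) extended this to every constant step size, and the limit there does not depend on $\eta$. For small radii, the adversarial objective is related to input-gradient penalties (Simon-Gabriel et al., 2019) and, in linear regression, to minimum-norm interpolation (Ribeiro et al., 2023). These describe the objective, and correspond to setting $\eta=0$ in $\Phi$.

**Drift along Manifolds of Minimizers.** Limiting flows are known for noisy SGD (Li et al., 2022), normalized gradient descent (Arora et al., 2022) and sharpness-aware minimization (SAM; Wen et al., 2023), all as $\eta\to0$. We borrow their separation of fast and slow variables. Damian et al. (2021) found a logarithmic barrier at $2/\eta$ for label noise. Bartlett et al. (2023) analyzed the two-cycles of SAM by alternating the sign of the iterates and finding a potential, a device we also use.

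**Sharpness & Edge of Stability.** Ahn et al. (2023) analyzed the minimalist model that Feng and Paudice adapt. Cohen et al. (2025) model ST by a flow constrained to sharpness at most $2/\eta$. MacDonald et al. (2025) and MacDonald and Vidal (2026) give normal forms for ST near flat interpolating solutions, and our coordinates are close to theirs. Liao et al. (2026) derive an equilibrium sharpness gap for SGD under a closure assumption, where the forcing is mean-zero noise. Our Lyapunov function is the leading term of the edge coupling of Litman (2026), in the centered form of Regis and Chewi (2026), who use it to derive continuous-time models. We prove that it is almost monotone along the discrete, nonsmooth AT iteration.

## 2 Preliminaries

### 2.1 Adversarial Training with the Squared Loss

Let $f:\mathbb R^q\times\mathbb R^d\to\mathbb R^k$ be a $C^\infty$ model and let $(x_i,y_i)_{i=1}^N$ be the data. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the attack norm. Put $D=\{\delta=(\delta_i)_{i=1}^N:\|\delta_i\|\le1\}$ and
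$$R(w,\xi)=N^{-1/2}\big(f(w,x_i+\xi_i)-y_i\big)_{i=1}^N,\qquad g=\tfrac12|R|^2,\qquad \mathcal L_{\rm Adv}(w)=\max_{\delta\in D}g(w,c\delta).$$
We study
$$w_{t+1}=w_t-\eta\nabla_wg(w_t,c\delta_t),\qquad \delta_t\in D. \tag{GD}$$
ST is the case $c=0$. As in Feng and Paudice (2026), the sharpness is computed with the attack held fixed: $\lambda_t=\lambda_{\max}(\nabla_w^2g(w_t,c\delta_t))$.

The residual, its Jacobian, the tangent kernel and the input Jacobian are
$$r(w)=R(w,0),\qquad J=\partial_wr,\qquad K=JJ^\top,\qquad B(w)=\partial_\xi R(w,0).$$
The matrix $B$ is block diagonal, with one block $B_i$ for each sample.

**Definition 2.1.** We consider two attacks. Each has a set $\mathrm{BR}(w,a)$ of best responses to a vector $a=(a_i)_{i=1}^N\in\mathbb R^{Nk}$.

- *Exact attack:* $\delta_t$ maximizes $g(w_t,c\delta)$ over $D$. We set $\mathrm{BR}(w,a)=\arg\max_{\delta\in D}|a+B(w)\delta|$.
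- *FGSM:* $\delta_t\in\mathrm{BR}(w_t,r(w_t))$. Here $\delta\in \mathrm{BR}(w,a)$ means that each $\delta_i$ maximizes $\langle e_i,B_i(w)\delta_i\rangle$ over the unit ball, for some unit vector $e_i$ with $a_i=|a_i|e_i$.

The second rule is the usual fast gradient method, with a convention for samples whose residual is exactly zero. Both correspondences have closed graphs and satisfy $\mathrm{BR}(w,-a)=-\mathrm{BR}(w,a)$.

### 2.2 Interpolating Solutions

The regular interpolating solutions form a smooth manifold
$$M=\{w:r(w)=0,\ K(w)\succ0\}.$$
We write $\nabla_M$ for the gradient along $M$ and $\pi$ for the nearest-point projection onto $M$, and we set $p_t=\pi(w_t)$. On $M$ the sharpness of the clean loss is $\lambda(w)=\lambda_{\max}(K(w))$. The stable part of $M$ is $M_\eta=\{w\in M:\lambda(w)<2/\eta\}$.

**Definition 2.2.** For $w\in M_\eta$ and $\delta\in D$, let
$$\rho(w,\delta)=(I-\tfrac\eta2K)^{-1}B\delta,\qquad Y(w,\delta)=\rho-B\delta=\tfrac\eta2K\rho,\qquad \Phi(w,\delta)=\tfrac12\langle B\delta,\rho\rangle .$$
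The *self-consistent attacks* at $w$ are $\mathcal S(w)=\{\delta\in D:\delta\in\mathrm{BR}(w,Y(w,\delta))\}$.

To first order, the alternating attack $\pm c\delta$ sustains the alternating residual $\pm cY(w,\delta)$. A self-consistent attack is a best response to the oscillation it creates.

## 3 Implicit Bias of Adversarial Training

This section describes the motion of AT after it has fitted the data. The proof is in Appendix B.

**Theorem 3.1.** *Fix $\eta>0$ and use the exact attack or FGSM. Suppose that ST started at $w_0$ converges to a point $w_\infty\in M_\eta$. Run AT along any sequence of radii $c\to0$, with initial points tending to $w_0$. Then there are a subsequence, a time $\tau^*\in(0,\infty]$, and a locally Lipschitz curve $W:[0,\tau^*)\to M_\eta$ with $W(0)=w_\infty$, such that the following hold.*

*(i) With $t=\lfloor\tau/(\eta c^2)\rfloor$, we have $w_t\to W(\tau)$ and $\lambda_t\to\lambda(W(\tau))$. The convergence is locally uniform on $(0,\tau^*)$, and on $[0,\tau^*)$ if $w_0=w_\infty$.*

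*(ii) For almost every $\tau$,*
$$\dot W\in-\operatorname{conv}\{\nabla_M\Phi(W,\delta):\delta\in\mathcal S(W)\}. \tag{Flow}$$

*(iii) Either $\tau^*=\infty$, or $W$ leaves every compact subset of $M_\eta$.*

The theorem places no condition on how ST reaches $w_\infty$. The trajectory may pass through progressive sharpening and an EoS phase.

Since (Flow) does not involve $c$, a small radius determines the speed of the drift but not its extent. For $\eta=0$, the maximum of $\Phi$ over $\delta$ is the squared input-gradient penalty. For $\eta>0$, a kernel mode with eigenvalue $\lambda_j$ receives the extra weight $1/(1-\eta\lambda_j/2)$.

**Proof Overview of Theorem 3.1.** Near $M_\eta$ the residual has size $O(c)$. The variable $a_t=(-1)^tr(w_t)/c$ follows a discontinuous recursion, which may have many fixed points. The attack set is symmetric and the leading part of the adversarial loss is convex in the residual. Together these facts give a bounded function that increases by at least $\frac12|a_{t+1}-a_t|^2-O(c)$ at each step. So $a_t$ is nearly stationary at most steps, and this forces self-consistency. A second-order expansion of $\pi$ then identifies the drift as $-\eta c^2\nabla_M\Phi$.

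## 4 Optimization: Locking into Two-Cycles

We next describe the iterates around the curve $W$. For scalar outputs ($k=1$), let $G_i(w)=N^{-1/2}\|\nabla_xf(w,x_i)\|_*$, where $\|\cdot\|_*$ is the dual norm. For a sign pattern $s\in\{\pm1\}^N$, let
$$\Phi_s(w)=\tfrac12\big\langle s\odot G,\ (I-\tfrac\eta2K)^{-1}(s\odot G)\big\rangle .$$

**Theorem 4.1.** *In the setting of Theorem 3.1, fix $0<\tau_1<\tau^*$ and let $I_c=\{t:\log^2(1/c)\le t\le\tau_1/(\eta c^2)\}$. Along the subsequence, the following hold.*

*(i) For all but an $O(\sqrt c)$ fraction of the steps $t\in I_c$,*
$$|w_{t+2}-w_t|=O(c^{5/4}),\qquad r(w_t)=cY(p_t,\delta_t)+O(c^{5/4}),$$
$$\mathcal L_{\rm Adv}\big(\tfrac{w_t+w_{t+1}}2\big)\le\mathcal L_{\rm Adv}(w_t)-\tfrac{c^2}2|Y(p_t,\delta_t)|^2+O(c^{9/4}).$$

*(ii) Suppose that $k=1$ and that every $G_i$ is positive on $W([0,\tau_1])$. Then the pattern $s_t=(-1)^t\operatorname{Sign}(B(p_t)\delta_t)$ changes only $O(1)$ times in $I_c$. The interval $[0,\tau_1]$ splits into finitely many subintervals, each with a pattern $s$ for which*
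$$\tfrac{d}{d\tau}\Phi_s(W)=-|\dot W|^2\quad\text{almost everywhere}.$$
*At a switch from $s$ to $s'$, we have $\Phi_{s'}(W)>\Phi_s(W)$.*

If $B$ has full row rank, then $Y\ne0$ for every self-consistent attack. The oscillation then persists however far the sharpness is below $2/\eta$, and averaging two consecutive iterates removes a constant fraction of the adversarial loss. Part (ii) shows how the min-max structure survives in the limit: the learner descends $\Phi_s$, and the adversary occasionally jumps to a strictly better pattern.

**Proof Overview of Theorem 4.1.** Each change of pattern raises the Lyapunov function by a fixed amount. Between changes the recursion is an affine contraction, so its errors do not accumulate. Boundedness of the Lyapunov function then limits the number of changes. The details are in Appendix C.

## 5 Evolution of Sharpness

### 5.1 The Cube-Root Law

Let $w^*\in M$ satisfy $\lambda(w^*)=2/\eta$. Let $E$ be the top eigenspace of $K(w^*)$ and let $\Pi$ be the orthogonal projection onto it. For unit vectors $e\in E$ put
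$$\alpha(e)=\max_{\delta\in D}\langle e,B(w^*)\delta\rangle,\qquad h(e)=\nabla_M\langle e,K(\cdot)e\rangle(w^*).$$
Let $\alpha_-$ and $\alpha_+$ be the minimum and maximum of $\alpha(e)$. Let $\mu_-$ and $\mu_+$ be those of $\langle h(e),h(e')\rangle$ over pairs of unit vectors in $E$.

**Assumption 5.1.** $\alpha_->0$ and $\mu_->0$.

The first condition holds when $B(w^*)$ has full row rank. For a simple top eigenvalue, the second says that $\nabla_M\lambda(w^*)\ne0$. By Sard's theorem, for almost every $\eta$ this holds at *every* point of $M$ where $2/\eta$ is a simple top eigenvalue.

We call an attack *$H$-accurate* if, for $w_t$ near $w^*$,
$$\langle r(w_t),B(w_t)\delta_t\rangle\ge\max_{\delta\in D}\langle r(w_t),B(w_t)\delta\rangle-Hc .$$
This covers the exact attack, FGSM, and $\ell_\infty$ projected sign ascent (PGD) from any start with total step length at least $2c$ (Lemma A.3).

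**Theorem 5.2.** *Under Assumption 5.1, for every $H\ge1$ there are $\omega_0,C,\Lambda>0$ with the following property. Let $|w_0-w^*|\le\varepsilon$ and $0\le c\le\varepsilon^2$. Let $T$ be any time with $\omega:=\varepsilon+c\sqrt T\le\omega_0$.*

*(i) (Standard training) If $c=0$, then $|2/\eta-\lambda_T|\le C\varepsilon$.*

*(ii) (Random perturbations) If $\mathbb E[\delta_t\mid w_0,\dots,w_t]=0$ for all $t$, then $\mathbb E|2/\eta-\lambda_T|\le C\omega$.*

*(iii) (Adversarial training) If the attack is $H$-accurate and $|\Pi r(w_0)|\ge\max\{|r(w_0)|/H,\ \Lambda c\}$, then*
$$A_-(c^2T)^{1/3}-C\omega\ \le\ \frac2\eta-\lambda_T\ \le\ A_+(c^2T)^{1/3}+C\omega,\qquad A_\pm=\Big(\frac{3\alpha_\pm^2\mu_\pm^3}{\mu_\mp^2}\Big)^{1/3}.$$
*For a simple top eigenvalue with unit eigenvector $v$, we have $A_-=A_+=\big(3\alpha(v)^2|\nabla_M\lambda(w^*)|^2\big)^{1/3}$.*

To see the size of the effect, take $T=\lfloor\tau_0/c^2\rfloor$ with a small fixed $\tau_0$. For all small $\varepsilon$, AT is then at least $A_-\tau_0^{1/3}/2$ below the edge, however small $c>0$ is. ST remains within $C\varepsilon$ of the edge forever. The upper bound in (iii) holds for every sequence $\delta_t\in D$. So for a simple eigenvalue, no perturbations of the same radius lower the sharpness faster to leading order.

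The initial condition in (iii) says that the residual is oscillating in the top mode, as it does at EoS. If ST satisfies these conditions strictly at some time, then by continuity so does AT from the same initialization, for all small $c$. AT therefore first shares the sharpening stage of ST and then declines. This matches the two stages reported by Feng and Paudice (2026), and (ii) is consistent with their control experiment.

The condition $\mu_->0$ cannot simply be dropped. Consider
$$R=2^{-1/2}\big(w^{(1)}w^{(3)}+w^{(2)}w^{(4)}+\xi_1,\ \ w^{(1)}w^{(3)}-w^{(2)}w^{(4)}+\xi_2\big)$$
at $w^*=(0,0,\sqrt{2/\eta},\sqrt{2/\eta})$, where $\mu_-=0$. Start with $w^{(2)}=0$ and $w^{(4)}=\sqrt{2/\eta}$. The exact attack can always take $\xi_1=\xi_2$. These two coordinates then never move, and $\lambda_t\ge2/\eta$ for all $t$.

**Proof Overview of Theorem 5.2.** For a simple eigenvalue, let $u_t$ be the amplitude of the top mode and let $\gamma_t=2-\eta\lambda(p_t)$. After a quadratic change of variables, the leading terms are
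$$u_{t+1}\approx(1-\gamma_t)u_t+2\alpha c,\qquad \gamma_{t+1}\approx\gamma_t+\tfrac{\eta^3}4|\nabla_M\lambda|^2u_t^2 .$$
The term $2\alpha c$ is the resonant forcing. It suggests $u_t\approx2\alpha c/\gamma_t$, so that $\gamma_t^3$ grows linearly. This approximation fails near $\gamma_t=0$. Appendix D uses two summed inequalities instead, which remain valid across the threshold.

### 5.2 After Leaving the Edge

The limit flow cannot return to a nonresonant point of the edge.

**Proposition 5.3.** *Let $k=1$, and let $w^*$ satisfy Assumption 5.1 with a simple top eigenvalue and eigenvector $v$. Suppose that $\langle v,s\odot G(w^*)\rangle\ne0$ for all $s\in\{\pm1\}^N$. Then there is $\kappa>0$ such that, near $w^*$, every solution of (Flow) satisfies $\frac d{d\tau}\lambda(W)\le-\kappa\,(2/\eta-\lambda(W))^{-2}$ almost everywhere.*

Far from the edge, $\Phi$ trades sharpness against input sensitivity. The following family isolates the effect on sharpness, because all its interpolating solutions have the same adversarial loss.

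Let $f(w,x)=\langle\theta(w),x\rangle$ with $\theta_j=\prod_{l=1}^Lw_{lj}$ and $L\ge2$. Let $N=d$, and let the matrix $X$ with rows $x_i$ be invertible. Assume that $X^{-1}y$ and all the vectors $X^\top s$, $s\in\{\pm1\}^N$, have no zero entry. Almost every dataset with $N=d$ satisfies these conditions. Put $\lambda_{\rm flat}=\min_M\lambda$.

**Proposition 5.4.** *For all but finitely many $\eta$, the following holds for this model. If ST from $w_0$ converges to a point of $M_\eta$, then AT from $w_0$, with the exact attack or FGSM, satisfies*
$$\lim_{c\downarrow0}\ \limsup_{t\to\infty}|\lambda_t-\lambda_{\rm flat}|=0 .$$

## 6 Conclusion and Future Direction

An adversary forces the period-two mode of gradient descent at resonance. This turns the stability threshold $2/\eta$ into a repelling barrier, with an explicit implicit regularizer and a cube-root law for the decline of the sharpness.

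Our results concern small radii and neighborhoods of regular interpolating solutions, and their constants depend on the network. They inherit progressive sharpening from ST and do not prove it. Two natural next steps are radii large enough to prevent interpolation, and the cross-entropy loss, whose minimizers lie at infinity.

# Supplementary Materials

## A Some Useful Lemmas

**Lemma A.1 (One step).** *Let $\mathcal C\subset M$ be compact. Let $w$ be close to $\mathcal C$, let $c$ be small, and let $\delta\in D$. Put $w^+=w-\eta\nabla_wg(w,c\delta)$, $p=\pi(w)$ and $r=r(w)$, and evaluate $J,K,B$ at $p$. Then, uniformly,*
$$w-p=J^\top K^{-1}r+O(|r|^2),\tag{A.1}$$
$$r(w^+)=(I-\eta K)r-\eta cKB\delta+Q_p(r)+O(|r|^3+c|r|+c^2),\tag{A.2}$$
$$\pi(w^+)=p-\eta V_p(r,c\delta)+O((|r|+c)^3),\tag{A.3}$$
$$\lambda_{\max}(\nabla^2_wg(w,c\delta))=\lambda(p)+O(|r|+c).\tag{A.4}$$
*Here $Q_p$ and $V_p$ are homogeneous quadratic maps that depend smoothly on $p$. If $P$ is the orthogonal projection onto $T_pM$, and $r^j$ are the scalar components of the residual map, then*
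$$V_p(a,\xi)=P\sum_jv_j\nabla^2r^j(p)\,J^\top K^{-1}a+\nabla_M\langle v,B(\cdot)\xi\rangle(p),\qquad v=a+B\xi,$$
*where $v$ is held fixed in the last gradient.*

*Proof.* The normal space at $p$ is the range of $J^\top$. Writing $w-p=J^\top x$ gives $r=Kx+O(|x|^2)$. This proves (A.1) and shows that $(p,r)$ are smooth coordinates near $\mathcal C$.

In these coordinates, $r(w^+)$ is a smooth function of $(p,r,\xi)$ with $\xi=c\delta$. It vanishes at $(r,\xi)=0$, and its linear part is $r-\eta K(r+B\xi)$. Taylor's theorem gives (A.2). Since $\nabla_w^2g(p,0)=J^\top J$, we also get (A.4).

For (A.3), let $v=r+B\xi$, so that $R(w,\xi)=v+O((|r|+c)^2)$. Expanding $\partial_wR$ around $(p,0)$ gives
$$w^+=\tilde w-\eta\Big[\sum_jv_j\nabla^2r^j(p)(w-p)+\nabla\langle v,B(\cdot)\xi\rangle(p)\Big]+O((|r|+c)^3),$$
where $\tilde w=w-\eta J^\top R(w,\xi)$. The vector $\tilde w-p$ is normal to $M$ at $p$ and has size $O(|r|+c)$. Hence $\pi(\tilde w)=p$, and the derivative of $\pi$ at $\tilde w$ is $P+O(|r|+c)$. Apply $\pi$ and use (A.1). ∎

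Differentiating $\langle v,Kv\rangle=|J^\top v|^2$ for a fixed vector $v$ gives
$$P\sum_jv_j\nabla^2r^jJ^\top v=\tfrac12\nabla_M\langle v,K(\cdot)v\rangle.\tag{A.5}$$

**Lemma A.2.** *Let $p\in M_\eta$, and hold $\rho=\rho(p,\delta)$ fixed. Then*
$$\nabla_M\Phi(p,\delta)=\tfrac\eta4\nabla_M\langle\rho,K(\cdot)\rho\rangle+\nabla_M\langle\rho,B(\cdot)\delta\rangle=V_p(Y(p,\delta),\delta).$$

*Proof.* The first equality follows by differentiating the inverse in $\Phi$. For the second, use $Y+B\delta=\rho$, $K^{-1}Y=\frac\eta2\rho$ and (A.5). ∎

**Lemma A.3.** *On bounded sets of parameters, the three attacks named in Section 5.1 are $H$-accurate for some $H$.*

*Proof.* FGSM maximizes $\langle r,B\delta\rangle$ by definition. For the exact attack, use $g(w,c\delta)=\frac12|r|^2+c\langle r,B\delta\rangle+O(c^2)$. For PGD, we have $\nabla_\xi g=B^\top r+O(c)$ throughout $cD$. A coordinate with $|(B^\top r)_j|>Cc$ always moves in the direction of that entry's sign, so it ends at the optimal endpoint. Every other coordinate loses at most $2Cc$. ∎

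## B Proof of Theorem 3.1

**Step 1: Reaching the manifold.** Let $\mathcal C\subset M_\eta$ be compact. The operator norm of $I-\eta K$ is bounded away from $1$ on $\mathcal C$. By Lemma A.1 there is $\beta<1$ such that
$$|r(w_{t+1})|\le\beta|r(w_t)|+Cc,\qquad|p_{t+1}-p_t|\le C(|r(w_t)|+c)^2 \tag{B.1}$$
whenever $p_t\in\mathcal C$ and $w_t$ is close enough to $p_t$.

Take $\mathcal C$ to be a neighborhood of $w_\infty$ in $M_\eta$. For small $\epsilon>0$, ST is within $\epsilon$ of $w_\infty$ at some fixed time. By continuity, AT is within $2\epsilon$ at that time for all small $c$. Now apply (B.1) up to time $t_c=\lceil\log^2(1/c)\rceil$. The projection moves by $O(\epsilon^2+c^2t_c)$, and $|r(w_{t_c})|=O(c)$. Since $\epsilon$ is arbitrary, $p_{t_c}\to w_\infty$.

After time $t_c$, (B.1) gives $|r(w_t)|=O(c)$ and $|p_{t+1}-p_t|=O(c^2)$ until $p_t$ leaves any given compact subset of $M_\eta$. The linear interpolations of $\eta c^2t\mapsto p_{\max(t,t_c)}$ are therefore uniformly Lipschitz until that exit.

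Exhaust $M_\eta$ by compact neighborhoods $\mathcal C_j$ of $w_\infty$, each contained in the interior of the next. By Arzelà–Ascoli and a diagonal argument, along a subsequence the rescaled exit times converge to limits $\tau^{(j)}\in(0,\infty]$, and the curves converge locally uniformly on $[0,\tau^*)$, where $\tau^*=\sup_j\tau^{(j)}$. Call the limit $W$. If $\tau^*<\infty$, the Lipschitz bounds give $\tau^{(j)}<\tau^{(j+1)}$, and $W(\tau^{(j)})$ is not in the interior of $\mathcal C_j$. Together with (A.1) and (A.4), this proves (i) and (iii).

**Step 2: A Lyapunov function.** Fix $\tau_1<\tau^*$, and let $t\in I_c$, as defined in Theorem 4.1. Put
$$a_t=(-1)^tr(w_t)/c,\qquad\tilde\delta_t=(-1)^t\delta_t\in D,\qquad b_t=B(p_t)\tilde\delta_t .$$
These are bounded. With $K=K(p_t)$, equation (A.2) becomes
$$a_{t+1}+a_t=\eta K(a_t+b_t)+O(c).\tag{B.2}$$
Let $\vartheta=1$ for the exact attack and $\vartheta=0$ for FGSM. Define
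$$\psi(p,a,\delta)=\tfrac12|a|^2+\langle a,B(p)\delta\rangle+\tfrac\vartheta2|B(p)\delta|^2,\qquad \Psi(p,a)=\max_{\delta\in D}\psi(p,a,\delta)-\tfrac1\eta\langle a,K(p)^{-1}a\rangle .$$

The attack $\tilde\delta_t$ maximizes $\psi(p_t,a_t,\cdot)$ up to $O(c)$. For the exact attack, this follows from $D=-D$ and
$$c^{-2}g(w_t,(-1)^tc\delta)=\tfrac12|a_t+B(p_t)\delta|^2+O(c).$$
For FGSM, it follows from $\tilde\delta_t\in\mathrm{BR}(w_t,a_t)$ and $|w_t-p_t|=O(c)$.

Write $\Delta_t=a_{t+1}-a_t$. Using $\tilde\delta_t$ as a candidate maximizer at $a_{t+1}$ gives
$$\max_\delta\psi(p_t,a_{t+1},\delta)-\max_\delta\psi(p_t,a_t,\delta)\ge\langle a_t+b_t,\Delta_t\rangle+\tfrac12|\Delta_t|^2-Cc .$$
By (B.2), the quadratic term subtracted in $\Psi$ changes by
$$\tfrac1\eta\langle K^{-1}(a_{t+1}+a_t),\Delta_t\rangle=\langle a_t+b_t,\Delta_t\rangle+O(c).$$
Finally, $\Psi$ is locally Lipschitz and $p_t$ moves by $O(c^2)$. So $\Psi_t=\Psi(p_t,a_t)$ satisfies
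$$\Psi_{t+1}-\Psi_t\ge\tfrac12|\Delta_t|^2-Cc.\tag{B.3}$$
Since $\Psi_t$ is bounded, $\sum_{t\in I_c}|\Delta_t|^2=O(1/c)$. Call a step *good* if $|\Delta_t|\le c^{1/4}$. All but $O(c^{-3/2})$ steps of $I_c$ are good.

**Step 3: The drift.** At a good step, (B.2) gives $(2I-\eta K)a_t=\eta Kb_t+O(c^{1/4})$, that is,
$$a_t=Y(p_t,\tilde\delta_t)+O(c^{1/4}).\tag{B.4}$$
Since $V_p$ is homogeneous quadratic, $V_{p_t}(r(w_t),c\delta_t)=c^2V_{p_t}(a_t,\tilde\delta_t)$. By (A.3) and Lemma A.2,
$$\frac{p_{t+1}-p_t}{\eta c^2}=-\nabla_M\Phi(p_t,\tilde\delta_t)+O(c^{1/4}).\tag{B.5}$$

Suppose that $c\to0$, $p_t\to w\in M_\eta$ and $\tilde\delta_t\to\delta$ along some good steps. Then $a_t\to Y(w,\delta)$ by (B.4). It follows that $\delta\in\mathcal S(w)$. For the exact attack this uses the $O(c)$-optimality of $\tilde\delta_t$, and for FGSM it uses the closed graph of $\mathrm{BR}$.

Let $\tau\in(0,\tau_1)$ be a point of differentiability of $W$. Let $F$ be the compact convex set on the right of (Flow) at $\tau$, and let $\epsilon>0$. By the previous paragraph and compactness of $D$, for small $\tau'>0$ and small $c$ every good step with $\eta c^2t\in[\tau,\tau+\tau']$ has its velocity (B.5) within $\epsilon$ of $F$. The other steps have bounded velocities and form a vanishing fraction. Hence $(W(\tau+\tau')-W(\tau))/\tau'$ is within $\epsilon$ of $F$. Letting $\tau'\to0$ and then $\epsilon\to0$ proves (ii). ∎

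## C Proof of Theorem 4.1

**Part (i).** Suppose that $t$ and $t+1$ are good. By (A.1),
$$w_t=p_t+(-1)^tcJ^\top K^{-1}a_t+O(c^2).$$
This gives $|w_{t+2}-w_t|=O(c^{5/4})$. The formula for the residual is (B.4).

The midpoint $(w_t+w_{t+1})/2$ equals $p_t+O(c^{5/4})$, so its adversarial loss is $\frac{c^2}2\max_\delta|B\delta|^2+O(c^{9/4})$. On the other hand, $\mathcal L_{\rm Adv}(w_t)=\frac{c^2}2\max_\delta|a_t+B\delta|^2+O(c^3)$. Averaging over $\pm\delta$ shows that the last maximum is at least $|a_t|^2+\max_\delta|B\delta|^2$. Now use (B.4).

**Part (ii).** We first note that
$$b_t=s_t\odot G(p_t)+O(c).\tag{C.1}$$
For FGSM this follows from the definition. For the exact attack, $O(c)$-optimality holds sample by sample and gives $(|a_{t,i}|+|b_{t,i}|)^2\ge(|a_{t,i}|+G_i)^2-O(c)$. This implies (C.1), because $G_i$ is bounded below. With scalar outputs FGSM is also $O(c)$-optimal for $\vartheta=1$, so we use $\vartheta=1$ for both attacks.

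*Counting switches.* Call $t$ a switch if $s_{t+1}\ne s_t$. Subtracting consecutive instances of (B.2) gives
$$\Delta_{t+1}-(\eta K-I)\Delta_t=\eta K(b_{t+1}-b_t)+O(c).$$
By (C.1), there is $\kappa>0$ such that $|\Delta_t|^2+|\Delta_{t+1}|^2\ge4\kappa$ at every switch.

Let $Y_s=((I-\frac\eta2K)^{-1}-I)(s\odot G)$, which is locally Lipschitz on $M_\eta$. While $s_t=s$, (B.2) gives
$$a_{t+1}-Y_s(p_{t+1})=(\eta K-I)(a_t-Y_s(p_t))+O(c).$$
This is a contraction. So after $t_c$ steps without a switch, $a_t=Y_s(p_t)+O(c)$ until the next switch.

Take $[t',t'']\subset I_c$, and let $m$ be the number of switches in $[t',t''-2]$. Apply (B.3) to the $t_c+1$ steps that begin at $t'$ or at a switch. The remaining steps form at most $m+2$ runs. On each run $\Psi_t=\Psi(p_t,Y_s(p_t))+O(c)$, so $\Psi_t$ changes by $O(c)$ plus $O(c^2)$ times the length of the run. Altogether,
$$\Psi_{t''}-\Psi_{t'}\ge\kappa m-Cc\,t_c(m+1)-Cc^2(t''-t').\tag{C.2}$$
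Since $c\,t_c\to0$ and $\Psi_t$ is bounded, $m=O(1)$.

*The limit.* Pass to a further subsequence on which the number of switches and the successive patterns are constant, and the rescaled switching times converge. Between two distinct limiting times the pattern is a fixed $s$. Step 3 of Appendix B and (C.1) then give
$$-\dot W\in\operatorname{conv}\{\nabla_M\Phi(W,\delta):\delta\in D,\ B(W)\delta=s\odot G(W)\}.\tag{C.3}$$

Let $\tau$ be a time at which $W$ and every $G_i(W)$ are differentiable, and let $\delta$ be as in (C.3). The function $G_i(W)-s_iB_i(W)\delta_i$ is nonnegative and vanishes at $\tau$, so its derivative vanishes there. Hence $\frac d{d\tau}\Phi_s(W)=\langle\nabla_M\Phi(W,\delta),\dot W\rangle$ for every such $\delta$. Taking the convex combination in (C.3) gives $-|\dot W|^2$.

Inside such an interval, $a_t\to Y_s(W)$ and every limit of $\tilde\delta_t$ is a best response. With $\rho=Y_s+s\odot G$, we get
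$$\Psi_t\to\tfrac12|\rho|^2-\tfrac\eta4\langle\rho,K\rho\rangle=\Phi_s(W).$$
Apply (C.2) on shrinking neighborhoods of a limiting switching time in $(0,\tau_1)$. This gives $\Phi_{s'}(W)\ge\Phi_s(W)+\kappa$. ∎

## D Proofs in Section 5

### D.1 Proof of Theorem 5.2

Fix $T$ and put $\sigma=(c^2T)^{1/3}$. Constants may depend on the model, $\eta$, $w^*$ and $H$, but not on $\varepsilon$, $c$ or $T$. We take $\omega_0$ small and use throughout that
$$\varepsilon\le\omega,\qquad c\le\omega^2,\qquad c^2T\le\omega^2,\qquad\sigma\le\omega^{2/3}.$$
Write $B^*=B(w^*)$, $Q=\Pi Q_{w^*}$ and $\kappa_\pm=\eta^3\mu_\pm/4$. Define
$$z_t=\Pi r(w_t),\qquad n_t=|r(w_t)-z_t|,\qquad\zeta_t=z_t-\tfrac12Q(z_t),\qquad u_t=|\zeta_t|,\qquad S_t=\sum_{j<t}u_j^2 .$$
Let $\Gamma_t=2I-\eta\Pi K(p_t)\Pi$, regarded as an operator on $E$. The passage from $z$ to $\zeta$ is the standard removal of the quadratic term at a flip bifurcation (Kuznetsov, 2004).

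Let $T'\le T$ be maximal such that
$$|w_t-w^*|\le\sqrt\omega\quad\text{and}\quad S_t\le\sqrt\omega\qquad\text{for all }t<T'.\tag{D.1}$$
In Steps 1 to 4 the sequence $\delta_t\in D$ is arbitrary.

**Step 1: The residual.** Let $t<T'$. Then $\Gamma_t=O(\sqrt\omega)$ and $u_t=(1+O(\sqrt\omega))|z_t|$. Projecting (A.2) onto $E$ gives
$$z_{t+1}=-(I-\Gamma_t)z_t-2c\Pi B^*\delta_t+Q(z_t)+O\big(\omega u_t+\sqrt\omega(n_t+c)\big).$$
In particular, $|z_{t+1}+z_t|\le C(\sqrt\omega(u_t+n_t)+c)$. Since $Q$ is even, $Q(z_{t+1})-Q(z_t)=O(\sqrt\omega\,|z_{t+1}+z_t|)$. Also $\Gamma_tQ(z_t)=O(\omega u_t)$. Therefore
$$\zeta_{t+1}=-(I-\Gamma_t)\zeta_t-2c\Pi B^*\delta_t+O\big(\omega u_t+\sqrt\omega(n_t+c)\big).\tag{D.2}$$
On $E^\perp$, the map $I-\eta K(w^*)$ is a strict contraction. So for some $\beta_0<1$,
$$n_{t+1}\le\beta_0n_t+C_0(\sqrt\omega\,u_t+c).\tag{D.3}$$

Put $\beta=(1+\beta_0)/2$ and $m_t=n_t-\frac{C_0+1}{1-\beta}\sqrt\omega\,u_t$. By (D.2), $u_{t+1}\ge u_t-C(\sqrt\omega(u_t+n_t)+c)$. Combined with (D.3), this gives $m_{t+1}\le\beta m_t+Cc$ for small $\omega$. Hence, for $t\le T'$,
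$$n_t\le C(\omega\beta^t+c+\sqrt\omega\,u_t).\tag{D.4}$$
The error in (D.2) is thus $O(\omega u_t+\sqrt\omega\,c+\omega^{3/2}\beta^t)$.

**Step 2: The gap.** Write $z_t=|z_t|e_t$ with a unit vector $e_t\in E$. By (A.5), $V_{w^*}(z_t,0)=\frac\eta4|z_t|^2h(e_t)$. Using (A.3), and bounding the cross terms by the AM–GM inequality, we get
$$p_{t+1}-p_t=-\tfrac{\eta^2}4u_t^2h(e_t)+O\big(\sqrt\omega\,u_t^2+\omega^{-1/2}(n_t^2+c^2)\big).$$
Sum this, using (D.4) and $c^2T\le\omega^2$. For $t\le T'$,
$$p_t-w^*=-\tfrac{\eta^2}4\sum_{j<t}u_j^2h(e_j)+O(\omega+\sqrt\omega\,S_t).\tag{D.5}$$
Suppose that the two bounds in (D.1) hold at time $t$. Taylor expansion along $M$ gives $\langle e,\Gamma_te\rangle=-\eta\langle h(e),p_t-w^*\rangle+O(\omega)$ for unit $e\in E$. Hence
$$(\kappa_-S_t-C\omega)I\preceq\Gamma_t\preceq(\kappa_+S_t+C\omega)I.\tag{D.6}$$

**Step 3: The amplitude is $O(\omega)$.** Put $\gamma_t=\kappa_-S_t-C_1\omega$ with $C_1$ large. By (D.2), (D.4) and (D.6),
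$$u_{t+1}\le(1-\gamma_t)u_t+F_t,\qquad F_t=2\alpha_+c+C\sqrt\omega\,c+C\omega^{3/2}\beta^t.\tag{D.7}$$
Let $t_1$ be the first time with $\gamma_t\ge\omega$, or $T'$ if that comes earlier. Since $\gamma_t\ge-C_1\omega$ and $c\le\omega^2$, (D.7) gives
$$u_t\le C(u_j+\omega)\qquad\text{whenever }0\le t-j\le1/\omega .$$
Let $t<t_1$. If $t\le1/\omega$, take $j=0$. Otherwise, $S_t\le C\omega$ shows that one of the preceding $\lfloor1/\omega\rfloor$ times $j$ has $u_j^2\le C\omega^2$. In both cases $u_t\le C\omega$. One more step gives the same bound at $t_1$. After $t_1$ we have $u_{t+1}\le(1-\omega)u_t+C\omega^2+C\omega^{3/2}\beta^t$. Consequently,
$$u_t\le C\omega\qquad\text{for all }t\le T'.\tag{D.8}$$

**Step 4: The upper bound.** For $t_1\le t<T'$ we have $\omega\le\gamma_t<1$. By (D.7) and convexity, $u_{t+1}^2\le(1-\gamma_t)u_t^2+F_t^2/\gamma_t$. Equivalently,
$$\gamma_t^2u_t^2\le\gamma_t(u_t^2-u_{t+1}^2)+F_t^2 .$$
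Since $\gamma_t$ is nondecreasing, summation by parts and (D.8) bound the sum of the first terms on the right by $C\omega^2\gamma_{T'}$. Moreover,
$$\sum_{t<T}F_t^2\le4\alpha_+^2\sigma^3(1+C\sqrt\omega)+C\omega^3 .$$
We also have $\gamma_{t+1}-\gamma_t=\kappa_-u_t^2\le C\omega\gamma_t$, so $\gamma_{t+1}^3-\gamma_t^3\le3\kappa_-(1+C\omega)\gamma_t^2u_t^2$. If $t_1<T'$, then $\gamma_{t_1}\le2\omega$, and summing gives
$$\gamma_{T'}^3\le12\kappa_-\alpha_+^2\sigma^3(1+C\sqrt\omega)+C\omega^2\gamma_{T'}+C\omega^3 .$$
Solve this inequality and use $\sigma\sqrt\omega\le\omega$. We obtain
$$S_{T'}\le(12\alpha_+^2/\kappa_-^2)^{1/3}\sigma+C\omega.\tag{D.9}$$
If $t_1=T'$, then $S_{T'}\le C\omega$, so (D.9) holds in that case too.

Thus $S_{T'}=O(\omega^{2/3})$. By (D.4), (D.5), (D.8) and (A.1), also $|w_{T'}-w^*|=O(\omega^{2/3})$. Both bounds in (D.1) therefore hold at $T'$. It follows that $T'=T$, and that (D.6) holds at $T$.

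The block of $K(p_T)$ that couples $E$ to $E^\perp$ is $O(\sqrt\omega)$, and the two diagonal blocks are separated by a fixed spectral gap. So $\lambda(p_T)=\lambda_{\max}(\Pi K(p_T)\Pi)+O(\omega)$. By (A.4) and (D.6),
$$\kappa_-S_T-C\omega\le2-\eta\lambda_T\le\kappa_+S_T+C\omega.\tag{D.10}$$
Together with (D.9), this proves (i) and the upper bound in (iii).

**Step 5: Random perturbations.** Square (D.2), and use (D.4), (D.6) and (D.8). This gives
$$u_{t+1}^2\le(1-\kappa_-S_t+C\omega)u_t^2+4c\langle(I-\Gamma_t)\zeta_t,B^*\delta_t\rangle+C(c^2+\omega^{5/2}\beta^t).$$
The inner product has mean zero. Moreover, $2\sum_{t<T}S_tu_t^2=S_T^2-\sum_{t<T}u_t^4\ge S_T^2-C\omega^2S_T$. Summing and taking expectations gives $\mathbb ES_T^2\le C\omega\,\mathbb ES_T+C\omega^2$. Hence $\mathbb ES_T\le C\omega$, and (D.10) proves (ii).

**Step 6: The attack locks onto the top modes.** Assume the hypotheses of (iii). We may suppose that $\sigma>\omega$, since otherwise the lower bound follows from (D.10). Accuracy of the attack gives
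$$\langle\zeta_t,B^*\delta_t\rangle\ge\alpha_-u_t-C(\sqrt\omega\,u_t+n_t+c).$$
Put $\bar\gamma_t=\kappa_+S_t+C_2\omega$ with $C_2$ large. When $u_t>0$, take the inner product of (D.2) with $-\zeta_t/u_t$ to get
$$u_{t+1}\ge(1-\bar\gamma_t)u_t+2\alpha_-c-C(n_t+c)\big(\sqrt\omega+c/u_t\big).\tag{D.11}$$

Consider the region $\{n_t\le\nu u_t,\ u_t\ge\Lambda_1c\}$. Choose $\nu$ small, then $\Lambda_1$ large, then $\omega_0$ small. In this region, (D.11) and (D.3) give
$$u_{t+1}\ge(1-C\sqrt\omega)u_t+\alpha_-c,\qquad\frac{n_{t+1}}{u_{t+1}}\le\beta\frac{n_t}{u_t}+C\Big(\sqrt\omega+\frac c{u_t}\Big).\tag{D.12}$$
So the region is invariant.

The trajectory enters it after a bounded time. For each fixed $t$, (A.2) gives
$$r(w_t)=(I-\eta K(w^*))^tr(w_0)+O(\varepsilon|r(w_0)|+c).$$
Choose $t_0$ with $H\beta^{t_0}\le\nu/4$. The error at $t_0$ is $O(\varepsilon H+1/\Lambda)|z_0|$. For large $\Lambda$ and small $\omega_0$, we get $u_{t_0}\ge|z_0|/2\ge\Lambda_1c$ and $n_{t_0}\le\nu|z_0|/2\le\nu u_{t_0}$. Note that $T>1/\omega>t_0$, because $\sigma>\omega$ and $c\le\omega^2$.

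The first inequality in (D.12) gives $c/u_t\le C\sqrt\omega$ for $t\ge t_0+\omega^{-1/2}$. The second then gives
$$\sum_{t_0\le t<T}\frac{n_t+c}{u_t}\le C(\sqrt\omega\,T+\omega^{-1/2}).\tag{D.13}$$

**Step 7: The lower bound.** Sum (D.11) over $t_0\le t<T$, using (D.4), (D.8) and (D.13). The terms $O(\omega u_t)$ are absorbed by enlarging $C_2$. By Cauchy–Schwarz,
$$2\alpha_-cT(1-C\sqrt\omega)-C\omega\le\sum_{t<T}\bar\gamma_tu_t\le\Big(T\sum_{t<T}\bar\gamma_t^2u_t^2\Big)^{1/2}\le\Big(\frac{T\bar\gamma_T^3}{3\kappa_+}\Big)^{1/2}.$$
The last inequality uses $\kappa_+u_t^2=\bar\gamma_{t+1}-\bar\gamma_t$.

Since $\omega<\sigma\le\sqrt\omega$, we have $\sqrt\omega\le\omega/\sigma$ and $\omega/(cT)=\omega c/\sigma^3\le\omega/\sigma$. Therefore
$$\bar\gamma_T\ge(12\kappa_+\alpha_-^2)^{1/3}\sigma\,(1-C\omega/\sigma)_+^{2/3}\ge(12\kappa_+\alpha_-^2)^{1/3}\sigma-C\omega .$$
Thus $S_T\ge(12\alpha_-^2/\kappa_+^2)^{1/3}\sigma-C\omega$. Substituting into (D.10), with $\kappa_\pm=\eta^3\mu_\pm/4$, gives the lower bound in (iii). ∎

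### D.2 Proof of Proposition 5.3

For $k=1$, every $\delta\in\mathcal S(w)$ satisfies $B\delta=s\odot G$ for some pattern $s$. Let $v(w)$ be the unit top eigenvector near $w^*$. Then
$$\rho=x\,v(w)+O(1),\qquad x=\frac{\langle v(w),s\odot G\rangle}{1-\eta\lambda/2}.$$
By hypothesis, the numerator is bounded away from zero near $w^*$. Lemma A.2 gives $\nabla_M\Phi=\frac\eta4x^2\nabla_M\lambda+O(|x|)$. Close enough to $w^*$, it follows that
$$\langle\nabla_M\lambda,\nabla_M\Phi\rangle\ge\tfrac\eta8x^2|\nabla_M\lambda|^2\ge\kappa(2/\eta-\lambda)^{-2}.$$
This lower bound is preserved by convex combinations. ∎

### D.3 Proof of Proposition 5.4

**The manifold.** Let $\theta^*=X^{-1}y$. Then $M=\{\theta(w)=\theta^*\}$ is a product of one manifold for each coordinate $j$. On $M$,
$$K=\tfrac1NX\operatorname{diag}(\varphi)X^\top,\qquad\varphi_j=(\theta_j^*)^2\sum_lw_{lj}^{-2}.$$
On its own factor, $\varphi_j$ has compact sublevel sets. Its only critical points are those where all the $|w_{lj}|$ are equal. There it attains its minimum $\varphi_j^{\min}=L|\theta_j^*|^{2-2/L}$. Let $K^{\min}$ be the corresponding kernel. Then $K\succeq K^{\min}$ on $M$, so $\lambda_{\rm flat}=\lambda_{\max}(K^{\min})$.

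The entries of $X^\top(I-\frac\eta2K^{\min})^{-1}s$ are rational functions of $\eta$ that do not vanish at $\eta=0$. We exclude their finitely many zeros, over all patterns $s$.

**The flow.** The matrix $B$ is constant on $M$. Every self-consistent attack has $B\delta=b_s:=N^{-1/2}\|\theta^*\|_*\,s$ for some $s$. With $\rho_s=(I-\frac\eta2K)^{-1}b_s$, Lemma A.2 gives
$$\nabla_M\Phi=\frac\eta{4N}\sum_j(X^\top\rho_s)_j^2\,\nabla_M\varphi_j .$$
The vectors $\nabla_M\varphi_j$ are mutually orthogonal, so each $\varphi_j$ is nonincreasing along (Flow). Every solution therefore stays in a compact subset of $M_\eta$, and $\tau^*=\infty$. The function $U=\sum_j(\varphi_j-\varphi_j^{\min})$ satisfies
$$\dot U\le-\frac\eta{4N}\min_s\sum_j(X^\top\rho_s)_j^2|\nabla_M\varphi_j|^2 .$$

Suppose that the right side vanishes at some point, and let $s$ attain the minimum. For each $j$, either $\varphi_j=\varphi_j^{\min}$ or $(X^\top\rho_s)_j=0$. Hence $K\rho_s=K^{\min}\rho_s$, and so $\rho_s=(I-\frac\eta2K^{\min})^{-1}b_s$. By our choice of $\eta$, no entry of $X^\top\rho_s$ vanishes. Thus $U=0$ at that point. By compactness, $U\to0$ along every solution.

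**The iterates.** Take any sequence $c\to0$. Let $\epsilon>0$ be so small that $\{U\le2\epsilon\}\subset M_\eta$. By Theorem 3.1, along a subsequence the iterates reach $U(p_t)<\epsilon/2$ with $|r(w_t)|=O(c)$. By (B.1), this bound on the residual persists while $U(p_t)\le2\epsilon$.

Suppose that, for infinitely many of these $c$, the value $U(p_t)$ later exceeds $\epsilon$. Restart each such run at the last time with $U(p_t)\le\epsilon/2$ before this first happens. Along a further subsequence, the restarting points converge to a point of $M_\eta$ with $U=\epsilon/2$. By Theorem 3.1 and the analysis of the flow, the restarted runs fall below $\epsilon/4$ before they reach $\epsilon$. This contradicts the choice of the restarting time.

So for all small $c$ in the subsequence, $U(p_t)\le\epsilon$ for all large $t$. By (A.4), $\limsup_t|\lambda_t-\lambda_{\rm flat}|\le C(\epsilon+c)$. Since the sequence of radii and $\epsilon$ were arbitrary, the proposition follows. ∎
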